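# Strong stationarity without constraint qualifications for generic right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the optimal control of non-smooth PDEs and variational inequalities, strong stationarity is known for ample controls, or under constraint qualifications that usually involve the unknown optimizer. We show that a generic right-hand side $f$ of the state equation makes such assumptions unnecessary. If the reduced objective is Lipschitz in $f$, then for almost every $f$ all local minimizers are strongly stationary. The control constraints and the action of the control are arbitrary.

For two model problems we obtain results that hold at every admissible control. For a non-smooth elliptic PDE studied by Betz, an explicit condition on $f$ makes strong stationarity equivalent to B-stationarity. For the obstacle problem in dimension at least two and generic $f$, every solution is strictly complementary, on every subdomain and for all boundary values. Consequently, Dirichlet boundary control and finite-dimensional control of the obstacle problem generically have continuously differentiable control-to-state maps.

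## 1. Introduction

We study first-order conditions for the problem
$$
\min_{g\in U_{ad}} J(y,g)\quad\text{s.t.}\quad f\in A(y)+G(y,g). \tag{$P_f$}
$$
The operator $A$ is non-smooth and may be set-valued. The control $g$ may act non-linearly, and $U_{ad}$ need not be convex. We have two instances in mind. The first is the problem of Betz [5],
$$
\left.\begin{aligned}
\min_{g\in\mathcal F}\ &\int_E (y-y_d)^2+\alpha\int_D(1-H_\varepsilon(g))+\tfrac12\|g-\bar g_{\mathfrak{sh}}\|_{\mathcal W}^2\\
\text{s.t. }&-\Delta y+\beta(y)+\tfrac1\varepsilon H_\varepsilon(g)y=f+\varepsilon g,\quad y\in H^1_0(D),
\end{aligned}\right\}\tag{$P_\varepsilon$}
$$
which approximates a shape optimization problem [6]. The second is the control of the obstacle problem,
$$
\left.\begin{aligned}
\min_{g\in U_{ad}}\ &J(y,g)\\
\text{s.t. }&-\Delta y=f+\Theta(g)+\xi,\quad y\in H^1_0(D),\\
&y\ge\psi,\quad \xi\ge0,\quad y=\psi\ \ \xi\text{-a.e.}
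\end{aligned}\right\}\tag{$P_{ob}$}
$$
The data are specified in section 2.

A control is B-stationary if the reduced objective has non-negative derivative in all feasible directions. Strong stationarity is the adjoint-based system that implies this property [19]. Since the work of Mignot [14] and Mignot and Puel [15], it has been derived mainly for *ample* controls, meaning that the feasible directions generate a dense set of right-hand sides; see for instance [8, 11].

With control constraints, further assumptions are needed, and without them the system can fail [21]. Constraint qualifications (CQs) also appear in recent work such as [10]. For $(P_\varepsilon)$, the equivalence of the two stationarity concepts is stated in [5, Thm. 3.19] under two CQs on the optimizer. The argument also needs the artificial term $+\varepsilon g$ [5, Rem. 3.17].

That term lets the control imitate a change of $f$. This suggests varying $f$ itself, and asking for which $f$ a CQ is needed at all. We give three answers.

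1. **The general problem (Theorem 3.4).** For all $f$ outside a set that is null for every non-degenerate Gaussian measure, every local minimizer of $(P_f)$ is strongly stationary. This covers $(P_{ob})$ with arbitrary $\Theta$ and $U_{ad}$.
2. **The non-smooth PDE (Theorem 4.1).** If $f$ avoids an explicit countable set of values almost everywhere, B-stationarity and strong stationarity for $(P_\varepsilon)$ are equivalent. Both CQs of [5] can be dropped.
3. **The obstacle problem (Theorem 4.3).** Let $N\ge2$. For generic $f$, in the sense of both probability and Baire category, *all* local solutions of the obstacle problem are strictly complementary. Non-smoothness is then confined to the region where an infinite-dimensional distributed control acts. Dirichlet boundary control above the obstacle and finite-dimensional control become $C^1$ problems (Corollary 4.4).

The third result is the hardest, because a single $f$ has to work for an infinite-dimensional family of boundary values.

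The closest earlier results known to us are the following. In finite dimensions, Scholtes and Stöhr [20] derived the generic validity of the linear independence CQ from Sard's theorem. Mignot [14] proved that the solution operator of the obstacle problem is differentiable at a dense set of right-hand sides, and its generalized derivatives are described in [18]. Generic regularity of the free boundary [12, 16] holds for almost every member of a monotone family of boundary data. These results on the obstacle problem do not help at an optimal control, which may be exactly one of the exceptional parameters.

Several ideas are borrowed. The use of derivatives of value functions as multipliers is classical [9, Ch. 6]. Lemma 3.2 is a form of the linear independence argument of [19, 22]. The proof of Theorem 4.3 quantifies the fact that convex functions have large subdifferentials only on sets of large codimension [1, 23]. It combines this with a non-linear version of the iterated Caccioppoli estimate of [3].

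Section 2 collects the assumptions and known tools. Section 3 formulates the optimality conditions and proves the first result. Section 4 contains the other two. A covering lemma is proved in Appendix A.

### Notation

We write $(\cdot,\cdot)$ for the $L^2$ product, $\langle\cdot,\cdot\rangle$ for dual pairings and $|M|$ for Lebesgue measure. The space $H^1_0$ carries the norm $\|\nabla\cdot\|_{L^2}$. Sobolev functions are identified with quasi-continuous Borel representatives, and "q.e." means up to a set of capacity zero. A non-negative element of $H^{-1}_{loc}$ is a measure that does not charge such sets, and it acts by integration [7, Sec. 6.4].

## 2. Standing assumptions and preliminary results

**Assumption 2.1 (The general problem).** $Z$ is a separable Banach space, $U_{ad}$ is a separable metric space, and $Y$ is a set. We are given $A:Y\rightrightarrows Z$, $G:Y\times U_{ad}\to Z$ and $J:Y\times U_{ad}\to\mathbb R$ with the following properties.

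1. For each $(g,f)\in U_{ad}\times Z$, the inclusion in $(P_f)$ has exactly one solution $S(g,f)$.
2. Put $\Phi(g,f):=J(S(g,f),g)$. Each point of $U_{ad}\times Z$ has a neighborhood $O\times W$ such that the functions $\Phi(g,\cdot)$, $g\in O$, have a common Lipschitz constant on $W$.

**Assumption 2.2 (The data of $(P_\varepsilon)$).** The domain $D\subset\mathbb R^N$, $N\in\{2,3\}$, is bounded and of class $C^{1,1}$, and $E\Subset D$ is a subdomain with $|\partial E|=0$. Further, $\varepsilon,s>0$, $\alpha\ge0$, $f\in L^2(D)$, $y_d\in L^2(E)$, and
$$
\mathcal W=L^2(D)\cap H^s(D\setminus\bar E),\qquad \bar g_{\mathfrak{sh}}\in\mathcal F=\{g\in\mathcal W: g\le0\text{ a.e. in }E\}.
$$
The function $H_\varepsilon(t)$ equals $0$ for $t\le0$, $t^2(3\varepsilon-2t)/\varepsilon^3$ for $0<t<\varepsilon$, and $1$ for $t\ge\varepsilon$. The function $\beta$ is non-decreasing and locally Lipschitz, and has one-sided derivatives $\beta'_\pm$ everywhere.

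The set $\mathcal N=\{\beta'_+\ne\beta'_-\}$ is countable, as it is for any real function with one-sided derivatives. The states of $(P_\varepsilon)$ belong to $H^2(D)\cap H^1_0(D)$ [5, Lem. 2.5].

**Assumption 2.3 (The data of $(P_{ob})$).** The set $D\subset\mathbb R^N$ is bounded and open, and $\psi\in H^1(D)$ satisfies $\psi^+\in H^1_0(D)$. The set $U_{ad}$ is any subset of a separable Banach space $U$. The maps $\Theta:U\to H^{-1}(D)$ and $J:H^1_0(D)\times U\to\mathbb R$ are of class $C^1$.

**Definition 2.4.** Let $\Omega\subset D$ be open and $f\in H^{-1}(\Omega)$. A function $y\in H^1_{loc}(\Omega)$ is a *local solution with right-hand side $f$* if
$$
y\ge\psi,\qquad \xi:=-\Delta y-f\ge0,\qquad y=\psi\quad\xi\text{-a.e.}
$$
It is *strictly complementary* if every $z\in H^1_{loc}(\Omega)$ that vanishes $\xi$-a.e. also vanishes q.e. on $\{y=\psi\}$.

For a local solution $y\in H^1(\Omega)$ and $k\in H^{-1}(\Omega)$, we denote by $y[k]$ the unique local solution with right-hand side $f+k$ and $y[k]-y\in H^1_0(\Omega)$.

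**Lemma 2.5 (Mignot [14]; see also [7, Sec. 6.4]).** *The map $k\mapsto y[k]-y$ is $1$-Lipschitz from $H^{-1}(\Omega)$ to $H^1_0(\Omega)$ and directionally differentiable. Its derivative $Tk$ at $0$ is the $H^1_0$-projection of $(-\Delta)^{-1}k$ onto*
$$
\mathcal K=\{z\in H^1_0(\Omega): z\ge0\text{ q.e. on }\{y=\psi\},\ z=0\ \xi\text{-a.e.}\}.
$$

If $y$ is strictly complementary, then $\mathcal K$ is a subspace and $T$ is linear. Since $y[k]$ is the least supersolution above the obstacle, $k\mapsto y[k]$ is pointwise convex. The lemma also shows that $(P_{ob})$ satisfies Assumption 2.1 with $Z=H^{-1}(D)$ and $G=-\Theta$.

**Lemma 2.6.** *If $y,y'$ are local solutions whose right-hand sides satisfy $f-f'\in L^\infty$, then $-\Delta|y-y'|\le|f-f'|$.*

*Proof.* Let $w=y-y'$ and $w_t=\max\{-1,\min\{w/t,1\}\}$ for $t>0$. Then $w_t\le0$ holds $\xi$-a.e. and $w_t\ge0$ holds $\xi'$-a.e. Test $-\Delta w=f-f'+\xi-\xi'$ with $\eta w_t$, where $0\le\eta\in C_c^\infty$. This gives $\int w_t\nabla w\cdot\nabla\eta\le\int\eta|f-f'|$. Let $t\searrow0$. ∎

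We use two notions of small sets. A Borel set $\mathcal E\subset Z$ is *Aronszajn null* if, for every sequence $(e_i)$ with dense span, it is a union of Borel sets $\mathcal E_i$ such that $\mathcal E_i$ meets each line parallel to $e_i$ in a null set. This class is closed under countable unions. Its members are null for all non-degenerate Gaussian measures [4, Ch. 6], including those carried by densely embedded spaces of smooth functions.

**Lemma 2.7 ([2], [4, Thm. 6.42]).** *A real Lipschitz function on an open subset of a separable Banach space is Gâteaux differentiable outside an Aronszajn null set.*

The second notion refers to an explicit random perturbation.

**Definition 2.8.** Fix an integer $\kappa\ge1$ and a non-zero function $0\le e\in C_c^\infty((0,1)^N)$. For each dyadic cube $Q=x_Q+[0,d_Q)^N\subset D$ with $d_Q\le1$, put $e_Q(x)=d_Q^\kappa\, e((x-x_Q)/d_Q)$. Let
$$
\mathbf r=\sum_Q s_Qe_Q,
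$$
where the $s_Q$ are independent and uniformly distributed on $[-1,1]$.

Cubes of equal size are disjoint. Hence the series converges in $C^{\kappa-1}(\bar D)$, uniformly in the coefficients, and it can be made arbitrarily small by scaling $e$. By Lebesgue's differentiation theorem, the $e_Q$ have dense span in $H^{-1}(D)$. Fubini's theorem then shows that, for each $f_0$, the function $f_0+\mathbf r$ almost surely avoids any given Aronszajn null subset of $H^{-1}(D)$.

## 3. Optimality conditions for $(P_f)$

### 3.1. B-stationarity

Let $\bar g$ be admissible for one of the model problems, with state $\bar y$. We define a map $T:H^{-1}(D)\to H^1_0(D)$, a linear operator $B$ and a cone $C$ as follows.

- For $(P_{ob})$, $T$ is given by Lemma 2.5, $B=\Theta'(\bar g)$, and $C$ is the contingent cone to $U_{ad}$ at $\bar g$.
- For $(P_\varepsilon)$, $T$ is the inverse of the strongly monotone operator
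$$
\mathcal Lu=-\Delta u+\beta'(\bar y;u)+\tfrac1\varepsilon H_\varepsilon(\bar g)u.
$$
Further, $Bh=\gamma h$ with $\gamma=\varepsilon-\frac1\varepsilon H_\varepsilon'(\bar g)\bar y$, and $C=\mathbb R_+(\mathcal F-\bar g)$.

In both cases put $\phi(k)=\langle J_y(\bar y,\bar g),Tk\rangle$ and $\lambda(h)=J_g(\bar y,\bar g)h$. The function $\phi$ is Lipschitz. The control $\bar g$ is *B-stationary* if
$$
\phi(Bh)+\lambda(h)\ge0\qquad\forall h\in C. \tag{3.1}
$$
Local minimizers satisfy (3.1), by Lemma 2.5 and [5, Lem. 3.9], respectively. The control is *strongly stationary* if some $p\in H^1_0(D)$ satisfies
$$
\phi(k)\ge\langle k,p\rangle\qquad\forall k\in H^{-1}(D), \tag{3.2a}
$$
$$
\lambda(h)+\langle Bh,p\rangle\ge0\qquad\forall h\in C. \tag{3.2b}
$$
Clearly (3.2) implies (3.1). The next lemma identifies (3.2) with the usual systems of [15] and [5].

**Lemma 3.1.** *For $(P_{ob})$, condition (3.2a) is equivalent to*
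$$
p\in\mathcal K,\qquad \langle J_y(\bar y,\bar g)+\Delta p,z\rangle\ge0\quad\forall z\in\mathcal K. \tag{3.3}
$$
*For $(P_\varepsilon)$, it holds if and only if $p\in H^2(D)$ and there is $\zeta\in L^\infty(D)$, lying a.e. between $\beta'_-(\bar y)$ and $\beta'_+(\bar y)$, such that a.e. in $D$*
$$
-\Delta p+\zeta p+\tfrac1\varepsilon H_\varepsilon(\bar g)p=2\chi_E(\bar y-y_d),\qquad(\beta'_+(\bar y)-\beta'_-(\bar y))\,p\le0. \tag{3.4}
$$

*Proof.* Consider $(P_{ob})$. We have $T(-\Delta z)=z$ for $z\in\mathcal K$, and $T=0$ on the polar cone $\mathcal K^\circ\subset H^{-1}(D)$. So (3.2a) and the bipolar theorem give (3.3). The converse holds because $k+\Delta Tk\in\mathcal K^\circ$ for every $k$.

Consider $(P_\varepsilon)$, and put $\eta=2\chi_E(\bar y-y_d)+\Delta p-\frac1\varepsilon H_\varepsilon(\bar g)p$. With $k=\mathcal Lu$, condition (3.2a) becomes
$$
\langle\eta,u\rangle\ge(p,\beta'(\bar y;u))\qquad\forall u\in H^1_0(D).
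$$
Testing with $\pm u$ shows $\eta\in L^2(D)$, so that $p\in H^2(D)$. Testing with functions of one sign shows that the inequality is equivalent to $\beta'_+(\bar y)p\le\eta\le\beta'_-(\bar y)p$. This is equivalent to (3.4), with $\zeta=\eta/p$ where $p\ne0$ and $\zeta=\beta'_+(\bar y)$ elsewhere. ∎

To pass from (3.1) to (3.2), the controls only have to supply those directions in which $\phi$ is non-linear.

**Lemma 3.2.** *Let $C$ be convex, and let $Z_0\subset H^{-1}(D)$ be a subspace such that $T(k+k_0)=Tk+Tk_0$ for all $k\in H^{-1}(D)$ and $k_0\in Z_0$. Suppose that no non-zero $q\in H^1_0(D)$ annihilates both $Z_0$ and $B(C\cap-C)$. Then (3.1) implies (3.2), with a unique $p$.*

*Proof.* The elements $w=Bh_0+k_0$, with $h_0\in C\cap-C$ and $k_0\in Z_0$, form a dense subspace. For $h\in C$, condition (3.1) in the direction $h+h_0$ gives
$$
\phi(Bh+w)+\lambda(h)\ge\phi(k_0)-\lambda(h_0).
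$$
The right side is linear in $(h_0,k_0)$. Taking $h=0$ and both signs, we see that its modulus is at most a constant times $\|w\|$. It therefore equals $\langle w,p\rangle$ for a unique $p\in H^1_0(D)$. By density,
$$
\phi(Bh+w)+\lambda(h)\ge\langle w,p\rangle\qquad\forall w\in H^{-1}(D),\ h\in C.
$$
The choices $h=0$ and $w=-Bh$ give (3.2a) and (3.2b). Any solution of (3.2) equals $\phi$ on $Z_0$ and satisfies $\langle Bh_0,p\rangle=-\lambda(h_0)$, so it is unique. ∎

### 3.2. Strong stationarity

For the general problem we formulate (3.2) without derivatives.

**Definition 3.3.** A pair $(c,k)\in\mathbb R\times Z$ is a *control variation* at $(\bar y,\bar g)$ if there are $t_n\searrow0$ and $g_n\to\bar g$ in $U_{ad}$ with
$$
\frac{J(\bar y,g_n)-J(\bar y,\bar g)}{t_n}\to c,\qquad\frac{G(\bar y,g_n)-G(\bar y,\bar g)}{t_n}\to k.
$$

The state is frozen in this definition, so the operator $A$ plays no role in it.

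**Theorem 3.4 (Generic strong stationarity).** *Under Assumption 2.1 there is an Aronszajn null set $\mathcal E_0\subset Z$ with the following property. For each $f\notin\mathcal E_0$ and each local minimizer $\bar g$ of $(P_f)$, with state $\bar y$, there exists $p\in Z^*$ such that*
$$
\liminf_{t\searrow0}\frac{\Phi(\bar g,f+tk)-\Phi(\bar g,f)}{t}\ge\langle k,p\rangle\qquad\forall k\in Z, \tag{3.5a}
$$
$$
c\ge\langle k,p\rangle\qquad\text{for all control variations }(c,k). \tag{3.5b}
$$

*Proof.* Fix countable bases of the topologies of $U_{ad}$ and $Z$. Consider those pairs $(O,W)$ of basic open sets for which
$$
V_O(f'):=\inf_{g\in O}\Phi(g,f')
$$
is finite and Lipschitz on $W$. Let $\mathcal E_0$ be the union, over these pairs, of the sets of points in $W$ where $V_O$ is not Gâteaux differentiable. By Lemma 2.7, $\mathcal E_0$ is Aronszajn null.

Let $f\notin\mathcal E_0$ and let $\bar g$ be a local minimizer. Choose basic sets $O\ni\bar g$ and $W\ni f$ so small that $\bar g$ is minimal in $O$ and Assumption 2.1.2 applies. Then $V_O(f)=J(\bar y,\bar g)$ is finite, so $V_O$ is finite and Lipschitz on $W$. Put $p=V_O'(f)$. Since $\Phi(\bar g,\cdot)\ge V_O$ with equality at $f$, (3.5a) follows.

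Now take $g_n,t_n$ as in Definition 3.3 and put
$$
f_n=f+G(\bar y,g_n)-G(\bar y,\bar g).
$$
Then $S(g_n,f_n)=\bar y$ and $(f_n-f)/t_n\to k$. For large $n$ we have $g_n\in O$. Since $V_O$ is Lipschitz,
$$
J(\bar y,g_n)\ge V_O(f_n)=V_O(f+t_nk)+o(t_n)=J(\bar y,\bar g)+t_n\langle k,p\rangle+o(t_n).
$$
This proves (3.5b). ∎

**Corollary 3.5.** *Let Assumption 2.3 hold. For all $f$ outside an Aronszajn null subset of $H^{-1}(D)$, every local minimizer of $(P_{ob})$ satisfies (3.3) and (3.2b) with some $p\in H^1_0(D)$.*

*Proof.* By Lemma 2.5, (3.5a) is (3.2a). For each $h\in C$, the pair $(\lambda(h),-Bh)$ is a control variation. Apply Lemma 3.1. ∎

**Remark 3.6.** Assumption 2.1 only asks for a Lipschitz estimate. With $J$ and $\Theta$ of class $C^1$, it holds whenever $A$ is the sum of a bounded coercive linear operator and a convex subdifferential on a separable Hilbert space. This includes contact problems and variational inequalities of the second kind, whether or not their solution operators are directionally differentiable.

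The exceptional set cannot be removed, because of the counterexamples in [21]. Theorem 3.4 also says nothing about B-stationary points that are not local minimizers. These are the subject of the next section.

**Remark 3.7.** Theorem 3.4 is not a consequence of differentiability at the optimum. Take $\psi=0$, $U_{ad}=L^2(D)$, $\Theta(g)=g$ and $J=\int_Dy+\frac12\|g\|_{L^2}^2$. Let $f\in C^2(\bar D)\cap H^1_0(D)$ satisfy the open condition $\|\Delta f\|_\infty<1$. The control $\bar g=-f^+$ has state $\bar y=0$. Kato's inequality gives $-\Delta f^+\le1$, so every admissible $(y,g,\xi)$ satisfies
$$
J(y,g)-J(0,\bar g)\ge\int_Dy-(f^+,f+g)=\int_Dy-(\nabla f^+,\nabla y)+\langle\xi,f^+\rangle\ge0.
$$
Thus $\bar g$ is optimal, and strict complementarity fails on all of $\{f>0\}$.

## 4. Conditions on the right-hand side for which both stationarity concepts coincide

### 4.1. The non-smooth PDE

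Define the countable set
$$
\Sigma=\Big\{\beta(z)+\tfrac1\varepsilon H_\varepsilon(t)z-\varepsilon t\ :\ z\in\mathcal N,\text{ and }t=0\text{ or }H'_\varepsilon(t)z=\varepsilon^2\Big\}.
$$
Each $z\in\mathcal N$ contributes at most three values.

**Theorem 4.1.** *Let Assumption 2.2 hold and let $f(x)\notin\Sigma$ for a.e. $x\in D$. Then $\bar g\in\mathcal F$ is B-stationary for $(P_\varepsilon)$ if and only if it satisfies (3.4) and (3.2b). The adjoint state is unique.*

*Proof.* Let $K=\{\bar y\in\mathcal N\}$. Since $\bar y\in H^2(D)$ and $\mathcal N$ is countable, $\Delta\bar y=0$ a.e. on $K$. The state equation there reads
$$
f=\beta(\bar y)+\tfrac1\varepsilon H_\varepsilon(\bar g)\bar y-\varepsilon\bar g.
$$
By the definition of $\Sigma$, it follows that $\gamma\bar g\ne0$ a.e. on $K$.

Put $Z_0=\{\mathcal Lu: u\in H^1_0(D),\ u=0\text{ a.e. on }K\}$. Outside $K$ the map $\beta'(\bar y;\cdot)$ is linear. Hence $Z_0$ is a subspace with the additivity property of Lemma 3.2.

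Let $q\in H^1_0(D)$ annihilate $Z_0$ and $B(C\cap-C)$. The space $C\cap-C$ contains $C_c^\infty(D\setminus\bar E)$ and all products $\eta\bar g$ with $\eta\in C_c^\infty(E)$. Thus $\gamma\bar gq=0$ a.e. in $D$, and so $q=0$ a.e. on $K$. Consequently $\mathcal Lq\in Z_0$, and
$$
0=\langle\mathcal Lq,q\rangle\ge\|\nabla q\|_{L^2}^2.
$$
Lemmas 3.2 and 3.1 complete the proof. ∎

**Remark 4.2.** For $\beta=\max\{0,\cdot\}$, the hypothesis is simply $f\ne0$ a.e. For any $\beta$ and $f$, it is satisfied by $f+c$ for all but countably many constants $c$.

The proof also covers two cases left aside in [5]. It is unchanged for $\mathcal W=H^s(D)$. If the term $+\varepsilon g$ is deleted, it applies with $\gamma=-\frac1\varepsilon H'_\varepsilon(\bar g)\bar y$ and $\Sigma=\{\beta(z),\ \beta(z)+z/\varepsilon: z\in\mathcal N\}$.

### 4.2. The obstacle problem

Here non-smoothness can be caused by contact sets of measure zero and positive capacity. The equation gives no pointwise information about $f$ on such sets, so a different argument is needed.

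**Theorem 4.3 (Strict complementarity of all solutions).** *Let $N\ge2$, let $D\subset\mathbb R^N$ be bounded and open, and let $\psi\in H^1(D)$. Let $X_0\subset L^\infty(D)$ be a finite-dimensional subspace, and let $\mathbf r$ be as in Definition 2.8. There is an $F_\sigma$ set $\mathcal E\subset H^{-1}(D)$ with the following properties.*

1. *$\mathbb P(f_0+\mathbf r\in\mathcal E)=0$ for every $f_0\in H^{-1}(D)$.*
2. *$\mathcal E\cap X$ is meagre in $X$ for $X=H^{-1}(D)$, for $X=L^q(D)$ with $2\le q\le\infty$, and for $X=C^{\kappa-1}(\bar D)$.*
3. *Let $f\notin\mathcal E$, $b\in X_0$, and let $\Omega\subset D$ be open. Then every local solution in $\Omega$ with right-hand side $f+b$ is strictly complementary.*

By the first property, the good right-hand sides are prevalent in the sense of [13]. The proof is given in subsection 4.3.

**Corollary 4.4.** *In the setting of Theorem 4.3, let $\psi^+\in H^1_0(D)$ and $f\notin\mathcal E$.*

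1. *(Finite-dimensional control.) The map that sends $b\in X_0$ to the solution in $H^1_0(D)$ with right-hand side $f+b$ is of class $C^1$.*
2. *(Boundary control.) Let $D$ be Lipschitz, $\psi=0$ and $f\in L^\infty(D)$. Let $y_g\in H^1(D)$ be the solution with right-hand side $f$ and Dirichlet values $g$. Then $g\mapsto y_g$ is of class $C^1$ on the set of strictly positive functions in $H^{1/2}(\partial D)\cap C(\partial D)$.*
3. *(Control on a subdomain.) Let $\omega\subset D$ be a Lipschitz open set, $U_{ad}=U=L^2(\omega)$ and $\Theta(g)=\chi_\omega g$. For every $C^1$ objective, a control is B-stationary for $(P_{ob})$ if and only if it is strongly stationary.*

*Proof.* (1) Let $k_n\to0$ in $H^{-1}(D)$. Suppose that $y\in H^1(D)$ and all $y[k_n]$ are strictly complementary, with linear derivatives $T$ and $T_n$. For $0\le\chi\in L^2(D)$ and $t>0$, convexity gives
$$
(\chi,T_nk)\le t^{-1}(\chi,\,y[k_n+tk]-y[k_n]).
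$$
Let $n\to\infty$ and then $t\searrow0$, and repeat with $-k$. Since $\|T_n\|\le1$, we obtain $T_nk\rightharpoonup Tk$. Moreover,
$$
\|\nabla T_nk\|_{L^2}^2=\langle k,T_nk\rangle\to\langle k,Tk\rangle=\|\nabla Tk\|_{L^2}^2.
$$
Hence $T_nk\to Tk$ strongly, uniformly for $k$ in compact sets. Together with Theorem 4.3, this proves (1).

(2) The function $y_{g'}$ dominates the solution of the Poisson problem with the same data, which is continuous on $\bar D$. So there are $c>0$ and a neighborhood $O$ of $\partial D$ such that $y_{g'}\ge2c$ in $O\cap D$ whenever $\|g'-g\|_\infty\le c$.

Fix $\eta\in C_c^\infty(O)$ with $0\le\eta\le1$ and $\eta=1$ near $\partial D$. Let $v$ be the harmonic extension of $g'-g$. Then $y_{g'}-\eta v$ is non-negative, has boundary values $g$, and has the same contact set as $y_{g'}$. Therefore
$$
y_{g'}=\eta v+y_g[\Delta(\eta v)].
$$
The last term has the same multiplier as $y_{g'}$, so it is strictly complementary. The linear map $g'-g\mapsto\Delta(\eta v)=2\nabla\eta\cdot\nabla v+v\Delta\eta$ is bounded into $L^2(D)$, hence compact into $H^{-1}(D)$. By the argument in (1), the Gâteaux derivative exists and is continuous in the operator norm.

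(3) Let $V_\xi=\{z\in H^1_0(D):z=0\ \xi\text{-a.e.}\}$, and let $V_\xi^\perp\subset H^{-1}(D)$ be its annihilator. Since $\mathcal K\subset V_\xi$, the subspace $Z_0=-\Delta(\mathcal K\cap-\mathcal K)+V_\xi^\perp$ has the additivity property of Lemma 3.2.

Let $q$ annihilate $Z_0$ and $L^2(\omega)$. Then $q\in V_\xi$ and $q=0$ a.e. in $\omega$. Quasi-every point is a Lebesgue point of $q$, and $\omega$ has positive lower density at each point of $\bar\omega$. So $q=0$ q.e. on $\bar\omega$. Theorem 4.3, applied in $D\setminus\bar\omega$, shows that $q$ also vanishes q.e. on the rest of the contact set. Hence $-\Delta q\in Z_0$, which forces $q=0$. Apply Lemma 3.2. ∎

**Remark 4.5 (Scope and sharpness).** Theorem 4.3 holds for all domains $\Omega$ simultaneously. The cone $\mathcal K$, on which shape derivatives of the obstacle problem are computed [17], is therefore generically a subspace for every shape.

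The theorem fails for $N=1$. Let $\psi=0$ and let $f$ be continuous and negative. Then $y(x)=-\int_{x_0}^x(x-t)f(t)\,dt$ has $\xi=0$ and touches the obstacle at $x_0$, a set of positive capacity.

In any dimension, for $\psi=0$, every real analytic $f$ with $f(x_0)<0$ belongs to $\mathcal E$. Indeed, the Cauchy–Kovalevskaya theorem solves $-\Delta y=f$ near $x_0$ with zero Cauchy data on a hyperplane, and this solution is positive off the hyperplane. So perturbing an analytic $f$ by constants or polynomials does not suffice.

For $(P_{ob})$ with distributed controls and pointwise constraints, we do not obtain the equivalence at all B-stationary points. In that case Corollary 3.5 covers the local minimizers.

### 4.3. Proof of Theorem 4.3

Replacing $y$ by $y-\psi$ and $f$ by $f+\Delta\psi$, we may assume $\psi=0$. Fix concentric balls $B_R\subset B_{2R}\subset B_{3R}\subset B_{4R}\Subset D$.

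The proof compares two counts at resolution $2^{-j}$. The influence of the boundary values can be described by $O(j^N)$ bits. A failure of strict complementarity imposes many more than $j^{N-1}$ conditions on $f$, each of which costs about $j$ bits.

For a local solution $y\in H^1(B_{4R})$, the notation $y[k]$ now refers to $\Omega=B_{3R}$. Consider the set of subgradients
$$
\mathcal P(y)=\Big\{p\in L^2(B_{3R}):\ (k,p)\le\int_{B_{3R}}(y[k]-y)\quad\forall k\in L^2(B_{3R})\Big\}.
$$
Its dependence on the right-hand side of $y$ is suppressed. By Lemma 2.5, it is bounded in $L^2$ by a constant depending only on $N$ and $R$.

**Lemma 4.6.** *Let $y,y'\in H^1(B_{4R})$ be local solutions with right-hand sides $f,f'$, where $f'-f\in L^\infty$. If $|y-y'|\le\delta$ near $\partial B_{3R}$, then*
$$
(f'-f,\,p-p')\le2\delta|B_{3R}|\qquad\forall p\in\mathcal P(y),\ p'\in\mathcal P(y').
$$

*Proof.* Lemma 2.6 and the maximum principle give $|y[f'-f]-y'|\le\delta$ in $B_{3R}$. Thus $(f'-f,p)\le\int_{B_{3R}}(y'-y)+\delta|B_{3R}|$. Exchange the two solutions and add. ∎

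**Lemma 4.7.** *Consider a family of local solutions in $B_{4R}\setminus\bar B_{2R}$ with a common right-hand side and with $L^2$ norms at most $M$. For each integer $n\ge1$, the family can be split into at most $\exp(c_0n^N)$ classes such that $|y-y'|\le c_02^{-n}$ near $\partial B_{3R}$ within each class. The constant $c_0$ depends only on $N$, $R$ and $M$.*

*Proof.* See Appendix A. ∎

For $j\in\mathbb N$, introduce the scales
$$
\ell=2^{-j},\qquad d=\ell^{N+4},\qquad\rho=d^{N+\kappa+2}=2^{-Lj},\qquad L=(N+4)(N+\kappa+2).
$$
Let $\mathcal Q_j$ be the set of dyadic cubes of side $d$ contained in $B_{2R}$. For $I\subset\mathcal Q_j$ and $a\in\mathbb R^I$, we say that $y$ *fills* $(I,a)$ if
$$
a+[-\rho,\rho]^I\subset\big\{\big((e_Q,p)\big)_{Q\in I}:p\in\mathcal P(y)\big\}.
$$

**Lemma 4.8.** *Let $y\in H^1(B_{4R})$ be a local solution. Suppose that some $z\in H^1_0(B_R)$ vanishes $\xi$-a.e. but does not vanish q.e. on $\{y=0\}$. Let $\Lambda\in\mathbb N$. Then, for all large $j$, $y$ fills a pair $(I,a)$ with*
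$$
\#I=m:=\Lambda j^{N-1},\qquad a\in(\rho\mathbb Z\cap[-1,1])^I. \tag{4.1}
$$

*Proof.* In this proof, constants may depend on $y$ but not on $j$.

(I) *A measure on the contact set.* The space $V=\{v\in H^1_0(B_{3R}):v=0\ \xi\text{-a.e.}\}$ is closed. Together with $v$, it contains every $v'\in H^1_0(B_{3R})$ with $|v'|\le|v|$. Define $\mathcal G:H^{-1}(B_{3R})\to V$ by
$$
(\nabla\mathcal G\mu,\nabla v)=\langle\mu,v\rangle\qquad\forall v\in V.
$$
Testing with negative parts shows that $\mathcal G$ preserves order. Put $\tau=\mathcal G1$.

The functions $\mathcal Gk$ with $k\in L^\infty$ are dense in $V$ and satisfy $|\mathcal Gk|\le\|k\|_\infty\tau$. So each element of $V$ vanishes q.e. on $\{\tau=0\}$. Applying this to $z$, we see that $\{y=0,\ \tau>0\}\cap B_R$ has positive capacity. By inner regularity, there are $c_1>0$ and a compact set $F\subset B_R$ of positive capacity on which $y=0$ and $\tau\ge c_1$.

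Let $\nu$ be $c_1$ times the capacitary measure of $F$ in $B_{3R}$. Then $\nu\in H^{-1}(B_{3R})$ is non-zero and supported in $F$, and $0\le(-\Delta)^{-1}\nu\le c_1$. Testing with $(\mathcal G\nu-(-\Delta)^{-1}\nu)^+\in V$ gives $\mathcal G\nu\le c_1$.

(II) *If $0\le\mu\le\nu$, then $p:=\tau-\mathcal G\mu$ belongs to $\mathcal P(y)$.* We have
$$
(\nabla p,\nabla v)=\int v\,dx-\int v\,d\mu\qquad\forall v\in V. \tag{4.2}
$$
By (I), $p\ge0$ q.e. on $F$. The choice $v=p^-=\max\{-p,0\}$ therefore shows that $p\ge0$ everywhere.

Let $k\in L^2(B_{3R})$ and $w=y[k]-y$, and let $\xi_k\ge0$ be the multiplier of $y[k]$. Since $0\le p\in V$,
$$
(\nabla p,\nabla w)=(k,p)+\langle\xi_k-\xi,p\rangle\ge(k,p).
$$
As $0\le w^-\le y$, the function $w^-$ belongs to $V$ and vanishes q.e. on $F$. So (4.2) gives $(\nabla p,\nabla w^-)=\int w^-$. Next, (4.2) with $v=\min\{w^+,np\}\in V$ yields
$$
\int_{\{w^+<np\}}\nabla p\cdot\nabla w^+\le\int w^+.
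$$
Letting $n\to\infty$, we obtain $(\nabla p,\nabla w^+)\le\int w^+$. Altogether $(k,p)\le\int w$, as claimed.

(III) *The measure $\nu$ charges many cubes.* Let $P$ range over the dyadic cubes of side $\ell$. Then
$$
\sum_P\nu(P)^2\le(\nu\otimes\nu)\{|x-x'|\le\sqrt N\ell\}.
$$
The measure $\nu$ has finite Newtonian energy if $N\ge3$, and finite logarithmic energy if $N=2$. For $N\ge3$ the right side is thus $O(\ell^{N-2})$. For $N=2$ it is at most
$$
\frac1{\log(1/(\sqrt2\ell))}\iint_{|x-x'|\le\sqrt2\ell}\log\frac1{|x-x'|}\,d\nu\,d\nu=o(1/j).
$$
In both cases $\sum_P\nu(P)^2=o(j^{1-N})$.

The cubes with $\nu(P)<\ell^{N+1}$ carry total mass $O(\ell)$. By the Cauchy–Schwarz inequality, the number of the remaining cubes, divided by $j^{N-1}$, tends to infinity. Sort them by their indices modulo $3$. For large $j$ we obtain cubes $P_1,\dots,P_m$ with $\nu(P_i)\ge\ell^{N+1}$ whose concentric triples $3P_i$ are disjoint and lie in $B_{3R/2}$.

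(IV) *The resulting subgradients are quantitatively independent.* For $\theta\in\mathbb R^m$ put
$$
u_\theta=\mathcal G\Big(\sum_i\theta_i\chi_{P_i}\nu\Big).
$$
Then $\|\nabla u_\theta\|_{L^2}\le\|\nu\|_{H^{-1}}|\theta|_\infty$. By (II), $\tau-u_\theta\in\mathcal P(y)$ for $\theta\in[0,1]^m$.

Choose smooth $\eta_i$, compactly supported in the interior of $3P_i$, with $\eta_i=1$ on $P_i$ and $\|\eta_i\|_{C^2}\le c\ell^{-2}$. Test the equation for $u_\theta$ with $\eta_i\tau$ and the equation for $\tau$ with $\eta_iu_\theta$. Subtracting and integrating by parts gives
$$
\theta_i\int_{P_i}\tau\,d\nu=\int u_\theta\,\big(\eta_i-2\nabla\eta_i\cdot\nabla\tau-\tau\Delta\eta_i\big)\,dx.
$$
Since $\int_{P_i}\tau\,d\nu\ge c_1\ell^{N+1}$, it follows that
$$
\ell^{N+3}|\theta|_\infty\le c\,\|u_\theta\|_{L^2(B_{3R/2})}.
$$
For large $j$ the cubes in $\mathcal Q_j$ cover $B_{3R/2}$. On each of them we apply Poincaré's inequality with the mean weighted by $e_Q$. This gives
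$$
\|u_\theta\|_{L^2(B_{3R/2})}\le c\,d\,|\theta|_\infty+c\,d^{-N-\kappa}\max_{Q\in\mathcal Q_j}|(e_Q,u_\theta)|.
$$
As $d=\ell^{N+4}$, we conclude for large $j$ that
$$
\max_{Q\in\mathcal Q_j}|(e_Q,u_\theta)|\ge d^{N+\kappa+1}|\theta|_\infty\qquad\forall\theta\in\mathbb R^m. \tag{4.3}
$$

(V) *Choice of coordinates.* Let $\mathbf A$ be the matrix of the map $\theta\mapsto((e_Q,u_\theta))_{Q\in\mathcal Q_j}$. By (4.3) it has rank $m$. Choose a set $I$ of $m$ rows that maximizes $|\det\mathbf A_I|$. By Cramer's rule, every row of $\mathbf A$ is a combination of these rows with coefficients in $[-1,1]$. Hence, for large $j$,
$$
|\mathbf A_I\theta|_\infty\ge m^{-1}d^{N+\kappa+1}|\theta|_\infty\ge4\rho|\theta|_\infty.
$$
So the vectors $((e_Q,\tau-u_\theta))_{Q\in I}$, $\theta\in[0,1]^m$, cover a cube of side $4\rho$. This cube contains $a+[-\rho,\rho]^I$ for some $a\in\rho\mathbb Z^I$. Finally, $|a|_\infty\le1$ for large $j$, because $\mathcal P(y)$ is bounded and $\|e_Q\|_{L^2}\to0$. ∎

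*Proof of Theorem 4.3.* Fix $M\in\mathbb N$. Let $\mathcal E_j(I,a)$ be the set of all $f\in H^{-1}(D)$ for which there are $b\in X_0$ and a local solution $y$ in $B_{4R}$ with right-hand side $f+b$ such that
$$
\|b\|_\infty\le M,\qquad\|y\|_{H^1(B_{4R})}\le M,\qquad y\text{ fills }(I,a).
$$

(I) *The set $\mathcal E_j(I,a)$ is closed.* Let $f_n\to f$, with associated $b_n$ and $y_n$. Along a subsequence, $b_n\to b$, and $y_n\to y$ weakly in $H^1(B_{4R})$ and strongly in $L^2(B_{4R})$. For $\eta\in C_c^\infty(B_{4R})$ we have $\langle\xi_n-\xi_l,\eta^2(y_n-y_l)\rangle\le0$. Therefore
$$
\|\nabla(\eta(y_n-y_l))\|_{L^2}\le c\big(\|y_n-y_l\|_{L^2}+\|f_n+b_n-f_l-b_l\|_{H^{-1}}\big).
$$
So $y_n\to y$ in $H^1_{loc}$, and $y$ is a local solution with right-hand side $f+b$.

The convex sets $\{v\ge0:v-y_n\in H^1_0(B_{3R})\}$ converge in the sense of Mosco to the corresponding set for $y$. A recovery sequence for $v$ is $(v-y+y_n)^+$. Thus $y_n[k]\to y[k]$ for every $k$. Weak $L^2$ limits of elements of the uniformly bounded sets $\mathcal P(y_n)$ therefore lie in $\mathcal P(y)$. Hence $y$ fills $(I,a)$.

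(II) *The probability of $\mathcal E_j(I,a)$.* Let $m=\#I$. We claim that
$$
\mathbb P\big(f_0+\mathbf r\in\mathcal E_j(I,a)\big)\le\exp(c_2j^N)\,(c_2\rho^3)^m, \tag{4.4}
$$
with $c_2$ independent of $j$, $I$, $a$ and $f_0$. The event is measurable by (I). By Fubini's theorem we may freeze all $s_Q$ with $Q\notin I$ and write $f_0+\mathbf r=f(s)$ with $s\in[-1,1]^I$. The constants below do not depend on the frozen values.

Let $\mathcal S=\{s:f(s)\in\mathcal E_j(I,a)\}$, and choose associated $b_s,y_s$ for each $s\in\mathcal S$. Put $n=4Lj$, so that $2^{-n}=\rho^4$. Since $X_0$ is finite-dimensional, we can pick $b_s^*$ with $\|b_s-b_s^*\|_\infty\le\rho^4$ from a fixed set of at most $\exp(cn)$ elements. Let $y_s^*$ be the solution in $B_{4R}$ with right-hand side $f(s)+b_s^*$ and the boundary values of $y_s$. Lemma 2.6 gives $|y_s-y_s^*|\le c\rho^4$.

Outside $\bar B_{2R}$, $f(s)$ does not depend on $s$. We may thus apply Lemma 4.7 to the functions $y_s^*$ that share the same $b_s^*$. This splits $\mathcal S$ into at most $\exp(cj^N)$ classes, within each of which
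$$
\|b_s-b_{s'}\|_\infty\le2\rho^4,\qquad|y_s-y_{s'}|\le c\rho^4\ \text{ near }\partial B_{3R}.
$$
Let $s,s'$ lie in one class. Both solutions fill $(I,a)$, so there are $p\in\mathcal P(y_s)$ and $p'\in\mathcal P(y_{s'})$ with
$$
(e_Q,p)=a_Q+\rho\operatorname{sign}(s'_Q-s_Q),\qquad(e_Q,p')=a_Q\qquad\forall Q\in I.
$$
Lemma 4.6 and the uniform bound on $p$ and $p'$ give
$$
\rho\sum_{Q\in I}|s'_Q-s_Q|=(f(s')-f(s),\,p-p')\le c\rho^4.
$$
Each class therefore lies in a cube of side $c\rho^3$, and (4.4) follows.

(III) *Conclusion.* Fix $\Lambda\in\mathbb N$ with $\Lambda L\log2\ge c_2+1$. Let $\mathcal E_j$ be the union of the sets $\mathcal E_j(I,a)$ over all pairs satisfying (4.1). It is closed, and there are at most $(c\,d^{-N}/\rho)^m$ such pairs. Since $d^{-N}\rho\to0$, (4.4) implies for large $j$ that
$$
\mathbb P(f_0+\mathbf r\in\mathcal E_j)\le\exp(c_2j^N)\rho^m\le\exp(-j^N).
$$
Each closed set $\bigcap_{j\ge j_0}\mathcal E_j$ thus has probability zero. Let $\mathcal E$ be the union of these sets over all $j_0,M\in\mathbb N$ and all balls $B_{4R}\Subset D$ with rational center and radius. Then $\mathcal E$ is $F_\sigma$ and has property 1.

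For each space $X$ in property 2, $\mathbf r$ lies in any given $X$-neighborhood of $0$ with positive probability. This is because the tail of the series is uniformly small. By property 1, none of the closed sets above has interior points in $X$. This proves property 2.

Finally, suppose that a local solution $y$ in $\Omega$ with right-hand side $f+b$ is not strictly complementary. By a partition of unity, the function $z$ that violates Definition 2.4 can be taken with compact support in a rational ball $B_R$ such that $B_{4R}\Subset\Omega$. Choose $M$ larger than $\|b\|_\infty$ and $\|y\|_{H^1(B_{4R})}$. Lemma 4.8 gives $f\in\mathcal E_j$ for all large $j$. Hence $f\in\mathcal E$, which proves property 3. ∎

## Appendix A. Proof of Lemma 4.7

Let the balls be centered at $0$. If $w$ is the difference of two members of the family, then $|w|$ is subharmonic by Lemma 2.6. So $w$ satisfies Caccioppoli's inequality, and $|w|$ satisfies the mean value inequality and the maximum principle.

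Put $r=R/(8n)$ and
$$
A_i=\{x:\big||x|-3R\big|<R/2-3ir\},\qquad 0\le i\le n.
$$
The set $A_n$ is a neighborhood of $\partial B_{3R}$. By the mean value inequality, the family has diameter at most $cM$ in $L^\infty(A_0)$. We show that a class of diameter at most $\delta$ in $L^\infty(A_i)$ splits into at most $\exp(cn^{N-1})$ classes of diameter at most $\delta/2$ in $L^\infty(A_{i+1})$. Repeating this $n$ times proves the lemma.

Let $0<\sigma\le N^{-1/2}$, and consider a grid of cubes of side $\sigma r$. At most $c_\sigma n^{N-1}$ of them meet the $r$-neighborhood of $\partial A_{i+1}$, and all of these lie in $A_i$. On each such cube, the means of the members of the class lie in an interval of length $\delta$. Split the class so that, within each subclass, these means differ by at most $\sigma\delta$ on every such cube. This requires at most $\lceil1/\sigma\rceil^{c_\sigma n^{N-1}}$ subclasses.

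Let $w$ be a difference within one subclass, and let $x\in\partial A_{i+1}$. Then $B_{3r}(x)\subset A_i$. The inequalities of Poincaré and Caccioppoli give
$$
\int_{B_r(x)}w^2\le c\sigma^2r^2\int_{B_{2r}(x)}|\nabla w|^2+c\sigma^2\delta^2r^N\le c'\sigma^2\delta^2r^N.
$$
By the mean value inequality, $|w|\le c''\sigma\delta$ in $B_{r/2}(x)$, where $c''$ depends only on $N$. Fix $\sigma$ with $c''\sigma\le1/2$. Then $|w|\le\delta/2$ near $\partial A_{i+1}$, and the maximum principle extends this bound to $A_{i+1}$. ∎

## References

[1] G. Alberti, L. Ambrosio, P. Cannarsa, *On the singularities of convex functions*, Manuscripta Math. 76 (1992).

[2] N. Aronszajn, *Differentiability of Lipschitzian mappings between Banach spaces*, Studia Math. 57 (1976).

[3] M. Bebendorf, W. Hackbusch, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math. 95 (2003).

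[4] Y. Benyamini, J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, AMS, 2000.

[5] L. Betz, *Optimal control of a non-smooth elliptic PDE with non-linear term acting on the control*, arXiv:2407.06726.

[6] L. Betz, *Approximation of shape optimization problems with non-smooth PDE constraints*, arXiv:2406.15146.

[7] J. F. Bonnans, A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[8] C. Christof, C. Clason, C. Meyer, S. Walther, *Optimal control of a non-smooth semilinear elliptic equation*, Math. Control Relat. Fields 8 (2018).

[9] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[10] C. Clason, A. Domínguez Corella, J. Jauhiainen, *Observability as a constraint qualification for a nonsmooth bilevel PDE-constrained problem*, arXiv:2610.21377.

[11] J. C. De los Reyes, C. Meyer, *Strong stationarity conditions for a class of optimization problems governed by variational inequalities of the second kind*, J. Optim. Theory Appl. 168 (2016).

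[12] A. Figalli, X. Ros-Oton, J. Serra, *Generic regularity of free boundaries for the obstacle problem*, Publ. Math. IHÉS 132 (2020).

[13] B. R. Hunt, T. Sauer, J. A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc. 27 (1992).

[14] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal. 22 (1976).

[15] F. Mignot, J.-P. Puel, *Optimal control in some variational inequalities*, SIAM J. Control Optim. 22 (1984).

[16] R. Monneau, *On the number of singularities for the obstacle problem in two dimensions*, J. Geom. Anal. 13 (2003).

[17] P. Neittaanmäki, J. Sokołowski, J.-P. Zolésio, *Optimization of the domain in elliptic variational inequalities*, Appl. Math. Optim. 18 (1988).

[18] A.-T. Rauls, G. Wachsmuth, *Generalized derivatives for the solution operator of the obstacle problem*, Set-Valued Var. Anal. 28 (2020).

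[19] H. Scheel, S. Scholtes, *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Math. Oper. Res. 25 (2000).

[20] S. Scholtes, M. Stöhr, *How stringent is the linear independence assumption for mathematical programs with complementarity constraints?*, Math. Oper. Res. 26 (2001).

[21] G. Wachsmuth, *Strong stationarity for optimal control of the obstacle problem with control constraints*, SIAM J. Optim. 24 (2014).

[22] G. Wachsmuth, *Mathematical programs with complementarity constraints in Banach spaces*, J. Optim. Theory Appl. 166 (2015).

[23] L. Zajíček, *On the differentiation of convex functions in finite and infinite dimensional spaces*, Czechoslovak Math. J. 29 (1979).
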